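# A Sharp Threshold for Safe RL in Linear MDPs with Non-Convex Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an unknown instantaneous hard constraint, linear MDPs can be learned with $\tilde O(\sqrt K)$ regret and no violations if the feature sets are star-convex or satisfy the Local Point Assumption of Roknilamouki et al. (2025). We determine how far these conditions can be relaxed. Every feature map with a ball around the safe action has a critical threshold $\tau_c$ that depends only on its geometry. If the safety threshold $\tau$ is below $\tau_c$, every safe algorithm has linear regret. If it is above, the minimax regret is $\tilde\Theta(\sqrt K)$, and the known upper bound holds with $\tau-\tau_c$ in place of $\tau$. Planar examples show that the factor $1/(\tau-\tau_c)$ cannot be removed, and that every exponent in $(1/2,1)$ occurs at $\tau=\tau_c$. For normalized features, which satisfy neither earlier condition, learning is possible at all thresholds exactly when the feature sets have a form of Banchoff's two-piece property.

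## 1 Introduction

An agent facing an instantaneous hard constraint must keep the unknown cost of every action below a threshold $\tau$. Its estimates are noisy, so it cannot play an action whose cost is exactly $\tau$. It needs a slightly cheaper substitute, and whether a good one exists is a question about the feature space.

Amani et al. (2021) obtain the substitute by moving toward a known safe action, which requires star-convexity. Roknilamouki et al. (2025) repair the covering argument in that analysis. They also extend it to their Local Point Assumption, which asks for a ball around the safe action and for radial segments near the true constraint boundary. Both conditions are sufficient for $\tilde O(\sqrt K)$ regret. These results do not say what happens for other geometries, where one might expect the regret to worsen gradually as the feature sets become more irregular.

Our **first contribution** is to show that the transition is abrupt. We keep the ball and allow the rest of each feature set to be an arbitrary compact set. The minimax regret is then linear for $\tau<\tau_c$ and $\tilde\Theta(\sqrt K)$ for $\tau>\tau_c$. The same alternative holds locally, around any cost vector. The reason is that if the optimal value is steep in the threshold for one cost, it jumps for a nearby cost, and a jump cannot be learned safely.

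Our **second contribution** is a family of examples showing that this result is sharp. Regret can grow like $\sqrt K/(\tau-\tau_c)$ above the critical threshold. At the critical threshold it can have any exponent between $1/2$ and $1$.

Our **third contribution** concerns nonlinear representations, which Roknilamouki et al. leave for future work. For features of constant norm we give a necessary and sufficient topological condition for learning at all thresholds, with no ball assumption. Spheres and quadratic features satisfy it. A smooth curve of two Fourier harmonics already fails it.

**Other related works.** Appendix A discusses earlier bounds and the origins of our tools.

## 2 Problem formulation

The learner interacts with an MDP of horizon $H$ for $K\ge8$ episodes. Before episode $k$ it selects a deterministic policy $\pi^k$, possibly at random. It observes rewards and costs with conditionally $\sigma$-sub-Gaussian noise, where $0<\sigma\le1$.

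**Features.** The map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, with $d\geq2$, is known and has $\|\phi\|\le1$. As in every linear MDP, $\langle\phi,\mu^*\rangle\equiv1$ for some $\mu^*$ with $\|\mu^*\|\le\sqrt d$. Let $E=(\mu^*)^\perp$. Each state has a known safe action $a_s^0$, and we set
$$x(s,a)=\phi(s,a)-\phi(s,a_s^0),\qquad X_s=\{x(s,a):a\in\mathcal A\}\subset E.$$
We assume that each $X_s$ is compact, and we make the usual measurability assumptions.

**Assumption 2.1 (Linear MDP).** For every $h$,
$$\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\quad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1],\quad c_h(s,a)=\langle x(s,a),\gamma_h\rangle .$$
Here $\|\theta_h\|\le\sqrt d$, $\|\int f\,d\mu_h\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$, and $\gamma_h\in\Gamma_0=\{\gamma\in E:\|\gamma\|\le\sqrt d\}$.

**Remark 2.2.** Costs are measured relative to the safe action and may be negative. Signed costs are needed, because a nonnegative linear cost that vanishes at the center of a ball is identically zero. This model contains that of Roknilamouki et al. When all states share the safe feature, the two describe the same cost functions, up to the norm bound and the sign restriction.

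**Instantaneous hard constraint.** An action is safe if $c_h(s,a)\le\tau$, where $\tau\in(0,1]$ is known.

**Performance metric.** Let $\mathrm{Regret}(K)=\sum_k[V_1^*(s_1)-V_1^{\pi^k}(s_1)]$, where $V^*$ is the optimal value over safe policies. Fix $\phi$, $\tau$ and $\delta\in(0,1/4]$. For nonempty $\Gamma\subseteq\Gamma_0$, consider all instances with $\gamma_1,\dots,\gamma_H\in\Gamma$ and arbitrary $s_1,\mu_h,\theta_h$. The minimax regret $\mathfrak R_K(\Gamma)$ is the infimum of those $R$ for which some algorithm, on each instance and with probability at least $1-\delta$, plays only safe actions and has $\mathrm{Regret}(K)\le R$.

**Notations.** We write $\mathfrak R_K=\mathfrak R_K(\Gamma_0)$, $T=HK$ and $L=\log(dHK/\delta)$. The symbol $\tilde O$ hides powers of $L$.

## 3 Non-Convex Feature Spaces

For $w,\gamma\in E$ and $t\ge0$, let
$$M_s(w,\gamma,t)=\max\{\langle w,x\rangle:x\in X_s,\ \langle\gamma,x\rangle\le t\}\ \ge0 .$$

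**Definition 3.1 (Critical threshold).** A pair $(\gamma,t)$ with $t>0$ is *singular* if, for some $s$ and $w$,
$$\sup\{\langle w,x\rangle:x\in X_s,\ \langle\gamma,x\rangle<t\}<M_s(w,\gamma,t).$$
Singular pairs are closed under positive scaling. With $\sup\emptyset=0$, define
$$\tau_c=\sup_{(\gamma,t)\text{ singular}}\frac{t\sqrt d}{\|\gamma\|},\qquad
\Delta(\gamma)=\min\Big\{\tau,\inf_{(\gamma',t')\text{ singular}}\Big(|t'-\tau|+\frac{\|\gamma'-\gamma\|}{\sqrt d}\Big)\Big\}.$$

**Example (Merging).** Suppose a vehicle has a slow mode and a fast mode, so that $d=2$ and $X_s=[-u,u]\cup[v,v']$ with $0<u<v$. A pair is singular exactly when its boundary passes through $v$. Hence $\tau_c=\sqrt2\,v$.

The next assumption is the first half of the Local Point Assumption.

**Assumption 3.2 (Ball).** Every $X_s$ contains $\{x\in E:\|x\|\le\epsilon\}$ for some common $\epsilon>0$. By shrinking $\epsilon$, we take $\epsilon\le\tau/\sqrt d$.

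For sets without a ball we use a pointed version of a classical notion (Banchoff and Kühnel, 1997).

**Definition 3.3.** The set $X_s$ has the *two-piece property* if $\{x\in X_s:\langle\gamma,x\rangle\le t\}$ is connected for all $\gamma\in E$ and $t>0$.

**Comparison.** Star-convex sets have this property. So do the following sets, translated to contain the origin.

- Spheres of dimension at least one, since their sublevel sets are caps.
- Edge graphs of polytopes. Every point is joined to the minimizing face by a nonincreasing edge path, and the graph of that face is connected.
- Quadratic features $\{aa^\top:\|a\|=1\}$. A quadratic form does not increase as $a$ rotates toward a fixed bottom eigenline.

The first and third contain no segments, so they satisfy neither star-convexity nor the Local Point Assumption.

## 4 Our Approach

The upper bounds are attained by a modification of NCS-LSVI (Roknilamouki et al., 2025). We round the parameters of the estimated safe set, and we enlarge the safety bonus by a logarithmic factor. The inputs are $\Delta\in(0,\tau]$ and $\eta\in[1/K,1/8]$. With a large absolute constant $C_0$, set
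$$J=\lceil\log_2K\rceil+1,\qquad \nu=\frac{12JH}{\Delta},\qquad \beta_1=C_0dH\sqrt L,$$
$$\beta_2=\sigma\sqrt{d\log(1+4K)+2\log(4H/\delta)}+\sqrt d .$$

**Algorithm 1.**

*Pure safe exploration.* Fix an orthonormal basis $(e_i)$ of $E$. For each $i$, play $x=\epsilon e_i$ at every step of $m=\lceil2^{13}(J\beta_2/(\epsilon\Delta))^2\rceil$ episodes. This takes $K'=(d-1)m$ episodes.

*Safe exploitation-exploration.* In each later episode $k$, put $V^k_{H+1}=0$. Perform the following for $h=H,\dots,1$, where sums run over the step-$h$ data of earlier episodes.

1. Let $\Sigma=I+\sum_jx^j(x^j)^\top$ and $\Lambda=I+\sum_j\phi^j(\phi^j)^\top$.
2. Let $\hat\gamma=\Sigma^{-1}\sum_jx^j\hat c^j$ and $w=\Lambda^{-1}\sum_j\phi^j(\hat r^j+V^k_{h+1}(s^j_{h+1}))$.
3. Round each entry of $\hat\gamma$ and of $\Sigma^{-1}+I/(10K)$ to the nearest multiple of $1/(10dK)$. Call the results $\bar\gamma$ and $A$.
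4. Put $n(x)=4\beta_2\|x\|_A$ and $\mathcal A_h^k(s)=\{a:\langle\bar\gamma,x(s,a)\rangle+\tfrac12n(x(s,a))\le\tau\}$.
5. Put $Q_h^k=\langle\phi,w\rangle+\beta_1\|\phi\|_{\Lambda^{-1}}+\nu\,n(x)$. Let $\pi^k(s,h)$ maximize $Q_h^k(s,\cdot)$ over $\mathcal A_h^k(s)$. Let $V_h^k(s)$ be this maximum, clipped to $[0,H]$.

Then play $\pi^k$. As in NCS-LSVI, we assume that the maximization in step 5 can be carried out. Our results are statistical.

## 5 Analysis

### 5.1 The Sharp Threshold

**Theorem 5.1.** Let $\phi$ be any feature map satisfying Assumption 3.2.

**(a)** If $\tau<\tau_c$, there is $G>0$, independent of $H$ and $K$, such that $\mathfrak R_K\ge GHK$. This part does not need Assumption 3.2.

**(b)** If $\tau>\tau_c$, then with $\Delta=\tau-\tau_c$,
$$\frac{\epsilon\sigma}{4}\sqrt{HK}\ \le\ \mathfrak R_K\ \le\ \tilde O\Big(\sqrt{d^3H^4K}+\frac{dH^2\sqrt K}{\Delta}+\frac{d^2H}{\epsilon^2\Delta^2}\Big).\tag{1}$$

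**(c)** Let $\Gamma\subset\Gamma_0$ be open in $E$. If $(\gamma,\tau)$ is singular for some $\gamma\in\Gamma$, then $\mathfrak R_K(\Gamma)=\Omega(HK)$. Otherwise every nonempty compact $\Gamma'\subset\Gamma$ has $\Delta=\min_{\gamma\in\Gamma'}\Delta(\gamma)>0$, and $\mathfrak R_K(\Gamma')$ satisfies (1).

**Comparison with Roknilamouki et al. (2025).** Star-convex sets have $\tau_c=0$, and (1) then recovers their leading term. Part (b) drops the second half of the Local Point Assumption, which refers to the unknown cost. It uses only $\tau_c$, which is determined by the known features. Part (c) identifies the limit of any further relaxation: if some algorithm achieves $o(K)$ regret on a neighborhood of a cost vector, then Algorithm 1 achieves $\tilde O(\sqrt K)$ regret there.

### 5.2 Behavior at the Critical Threshold

**Theorem 5.2.** There are one-state feature maps with $d=3$, $\epsilon=1/2$ and $\tau_c=\sqrt3/2$ that have the following properties.

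**(a)** For one such map and every $\tau\in(\tau_c,1]$,
$$\mathfrak R_K\ge\min\Big\{\frac{HK}{24},\ \frac{\sigma\sqrt{HK}}{170(\tau-\tau_c)}\Big\}.$$

**(b)** For every $p>1$ there is such a map with $\mathfrak R_K=\tilde\Theta(K^{1-1/(2p)})$ at $\tau=\tau_c$, for fixed $p,H,\sigma,\delta$.

### 5.3 Normalized Features

Call $\phi$ *normalized* if $\|\phi(s,\cdot)\|$ is constant for each $s$.

**Theorem 5.3.** The following statements hold without Assumption 3.2.

**(a)** If every $X_s$ has the two-piece property, then $\mathfrak R_K=\tilde O(\sqrt{d^3H^4K}+dH^2\sqrt K/\tau)$ for every $\tau$. No pure exploration is needed.

**(b)** If $\phi$ is normalized and some $X_s$ lacks the two-piece property, then $\tau_c>0$. Regret is therefore linear for all sufficiently small $\tau$.

**(c)** Let $\phi$ be normalized. Suppose that near a point $z$, some $X_s$ is an embedded $C^2$ manifold with a chart $\psi$ such that $\psi(0)=z$. If $z$ is outside the span of the first and second partial derivatives of $\psi$ at $0$, then $\tau_c>0$.

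With $l$ control variables, the span in (c) has dimension at most $l(l+3)/2$, however large $d$ is. The condition is thus easy to meet for a rich representation.

For example, let the action be a heading $a$ on the circle, with safe action $0$. Up to scaling and a constant coordinate, the features $e^{ia}$ are learnable at every threshold by (a). The features $(e^{ia},e^{2ia})$ are not. For them, membership in the span would force $1-\cos2a=4(1-\cos a)$, which holds only at the safe action.

## 6 Outline of the Proof

**Step 1: A jump cannot be learned.** For a state $s$ and $u\in E$ with $\|u\|\le1$, let $I(u,\gamma)$ be the instance with
$$s_1=s,\qquad\mu_h=\mu^*\delta_s,\qquad\theta_h=(\mu^*+u)/2,\qquad\gamma_h=\gamma,$$
and independent $N(0,\sigma^2)$ noise. It satisfies Assumption 2.1 and never leaves $s$. Its reward is a constant plus $\langle u,x\rangle/2$.

**Lemma 6.1.** Let $\gamma,\gamma'\in\Gamma$ satisfy $|\langle\gamma-\gamma',x\rangle|\le\sigma/(2\sqrt T)$ on $X_s$. Suppose that every action safe for $\gamma'$ has reward at least $G$ below the best safe reward of $I(u,\gamma)$. Then $\mathfrak R_K(\Gamma)\ge GT$.

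**Step 2: Steepness produces a jump.** We tilt the cost in the direction of the reward.

**Lemma 6.2 (Tilting).** Let $b\ge0$ and $0<t_0<t_1<t_2$, and put $v_i=M_s(w,\gamma,t_i)$. If
$$\frac{v_2+b}{t_2-t_0}>\frac{v_1+b}{t_1-t_0},\tag{2}$$
then $(\gamma-\lambda w,\ t_0+\lambda b)$ is singular for some $0<\lambda\le(t_2-t_0)/(v_2+b)$.

Call $\gamma$ *$(\Delta,\eta)$-stable* if, for all $s$, $w$ and $0<t<\Delta$,
$$M_s(w,\gamma,\tau)-M_s(w,\gamma,\tau-t)\le\Big(\frac t\Delta+\eta\Big)\Big(M_s(w,\gamma,\tau)+\frac{\|w\|}{\sqrt d}\Big).\tag{3}$$

**Corollary 6.3.**

1. If $0<\Delta\le\Delta(\gamma)$, then $\gamma$ is $(\Delta,0)$-stable.
2. We have $\tau_c=0$ if and only if every function $t\mapsto M_s(w,\gamma,t)/t$ is nonincreasing.
3. If $X_s$ has the two-piece property, these functions are nonincreasing at that state.

**Step 3: Optimism without segments.** Stability provides a cheaper action with almost the same value. That action may be far from the original one and much more uncertain, so it need not be certified as safe. We therefore repeat the substitution, each time adding a linear lower bound on the uncertainty to the objective. Every failure doubles the uncertainty, so the process stops within $J$ steps.

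**Lemma 6.4 (Optimism).** Let $n$ be a norm on $E$. Let $q\in E$ satisfy $\|q\|\le H\sqrt d$ and $\langle q,x-x'\rangle\le H$ for $x,x'\in X_s$. Assume one of the following.

- **(i)** $\gamma$ is $(\Delta,\eta)$-stable, and $n(x)\le\Delta\|x\|/(16J)$ on $E$.
- **(ii)** $X_s$ has the two-piece property, and $\Delta=\tau$.

Then some $y\in X_s$ satisfies
$$\langle\gamma,y\rangle+n(y)\le\tau,\qquad\langle q,y\rangle+\nu\,n(y)\ge M_s(q,\gamma,\tau)-6JH\eta .$$

**Step 4: Final assembly.** Rounding leaves finitely many possible estimated safe sets. This bounds the covering number of the value class for any geometry.

**Proposition 6.5.** Suppose Assumption 3.2 holds and every $\gamma_h$ is $(\Delta,\eta)$-stable. With probability at least $1-\delta$, Algorithm 1 is safe and
$$\mathrm{Regret}(K)\le K'H+\tilde O\Big(\sqrt{d^3H^4K}+\frac{dH^2\sqrt K}\Delta+\eta H^2K\Big).$$
If instead every $X_s$ has the two-piece property, the same holds with $\Delta=\tau$ and $K'=0$.

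## 7 Conclusion

Given a ball around the safe action, the only obstruction to $\tilde O(\sqrt K)$ regret in the interior of a cost class is a jump in the optimal safe value. Over the full class of costs, intermediate exponents occur only at the critical threshold. We have not determined the optimal dependence on $d$ and $H$. The dichotomy also uses the freedom to tilt the cost in every direction of $E$, so it does not address costs known to lie in a proper subspace.

## A Related Works

**Sufficient conditions.** Pacchiano et al. (2025) and Hutchinson et al. (2024) obtain square-root regret for star-convex bandits by scaling toward the safe action. Hutchinson et al. (2023) bound regret through the sharpness of the feasible set, and obtain exponent $2/3$ for a class that includes non-convex sets. Safe pure exploration appears in Amani et al. (2019). The form of our bonus comes from Amani et al. (2021). Roknilamouki et al. (2025) identified the need to cover data-dependent safe sets.

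**Lower bounds.** Shi et al. (2023), Pacchiano et al. (2025) and Zuo and Stradi (2026) construct particular instances on which regret must depend on the safety margin. Sridharan and Yoo (2024) prove an asymptotic lower bound in terms of a general trade-off between loss and information. Saligrama (2026) derives linear regret when too little evidence is available before an irreversible action. Lemma 6.1 is the standard change of measure. The new step is to show that, for every geometry with a ball and away from the critical case, either this argument gives linear regret or square-root regret is attainable.

**Geometry.** The principle that sensitivity is controlled by the distance to an ill-posed problem is familiar from Renegar (1994) and Dontchev et al. (2003). Lemma 6.2 is a version of it for constrained values over arbitrary compact sets. The two-piece property is due to Banchoff. The proof of Theorem 5.3(c) adapts the osculating-space argument behind Kuiper's dimension bound for tight immersions. See Banchoff and Kühnel (1997) for both.

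## B Proofs of Lemma 6.2 and Corollary 6.3

Write $c(x)=\langle\gamma,x\rangle$ and $r(x)=\langle w,x\rangle$.

**Proof of Lemma 6.2.** Inequality (2) implies $v_2>v_1$. A maximizer $x_2$ at level $t_2$ therefore has $t_1<c(x_2)\le t_2$.

Let $z$ maximize $(r+b)/(c-t_0)$ over the compact set $Y=\{x\in X_s:c(x)\ge t_1\}$, and call the maximum $1/\lambda$. Since $x_2\in Y$,
$$\frac1\lambda\ge\frac{v_2+b}{t_2-t_0}>\frac{v_1+b}{t_1-t_0}\ge0 .$$
On $Y$ we have $c-\lambda r\ge t_0+\lambda b$, with equality at $z$. A point with $c-\lambda r<t_0+\lambda b$ thus lies outside $Y$, and has $r\le v_1$. On the other hand,
$$r(z)+b=\frac{c(z)-t_0}\lambda\ge\frac{t_1-t_0}\lambda>v_1+b .$$
So $w$ witnesses that the pair is singular. ∎

**Proof of Corollary 6.3.** For part 1, take $b=\|w\|/\sqrt d$, $t_2=\tau$, $t_1=\tau-t$ and $t_0\in(\tau-\Delta,t_1)$. Suppose (2) holds. Since $\lambda b\le\tau-t_0$, the resulting singular pair lies at distance
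$$(\tau-t_0-\lambda b)+\lambda b=\tau-t_0<\Delta$$
from $(\gamma,\tau)$, in the metric defining $\Delta(\gamma)$. This is impossible, so (2) fails. Letting $t_0\downarrow\tau-\Delta$ gives $v_1+b\ge(1-t/\Delta)(v_2+b)$, which is (3).

For part 2, if the ratios are nonincreasing, then $M_s$ is left-continuous in $t$ and no pair is singular. If $v_2/t_2>v_1/t_1$ for some $t_1<t_2$, then (2) holds with $b=0$ and small $t_0$. Hence $\tau_c>0$.

For part 3, let $0<t_1<t_2$ and let $x_2$ attain $v_2$. If $c(x_2)\le t_1$, then $v_1=v_2$. Otherwise put $\lambda=v_2/c(x_2)\ge v_2/t_2$. For $\zeta>0$, the set $X_s\cap\{\lambda c-r\le\zeta\}$ is connected and contains $0$ and $x_2$. It therefore contains a point with $c=t_1$, and that point has $r\ge\lambda t_1-\zeta$. Letting $\zeta\downarrow0$ gives $v_1\ge v_2t_1/t_2$. ∎

## C Proofs of Lemma 6.4 and Proposition 6.5

### C.1 Proof of Lemma 6.4

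Put $v=M_s(q,\gamma,\tau)\in[0,H]$. Each $x\in E$ has a norming vector $\ell\in E$, meaning that $\langle\ell,x\rangle=n(x)$ and $\langle\ell,\cdot\rangle\le n(\cdot)$.

**Reduction.** We may assume that $n\le\Delta/8$ at all safe points. In case (i) this follows from $\|x\|\le2$.

In case (ii), suppose a safe $x$ has $n(x)>\tau/8$, and let $\ell$ be its norming vector. Corollary 6.3(3) gives $M_s(\ell,\gamma,\tau/2)>\tau/16$. The connected set $X_s\cap\{\langle\gamma,\cdot\rangle\le\tau/2\}$ contains $0$, so it contains a point $y$ with $n(y)=\tau/16$. This point proves the lemma, because $\nu\,n(y)\ge H$ and $\langle q,y\rangle\ge v-H$.

**Iteration.** Let $\nu_0=12H/\Delta$. We construct safe points $y_j$ with
$$\langle q,y_j\rangle+j\nu_0\,n(y_j)\ge v-6jH\eta,\tag{4}$$
starting from a point $y_0$ that attains $v$. Given $y_j$ with $j<J$, let $\ell$ be its norming vector and set
$$u=n(y_j),\qquad t=2u+\eta\Delta<\Delta,\qquad\rho=\frac{2u}\Delta+2\eta\le\frac12,\qquad w=q+(j+1)\nu_0\ell .$$
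Let $y_{j+1}$ attain $M_s(w,\gamma,\tau-t)$. Then
$$\langle w,y_{j+1}\rangle\ge(1-\rho)M_s(w,\gamma,\tau)-2\rho H .$$
In case (i) this follows from (3), since $\|\ell\|\le\Delta/(16J)$ gives $\|w\|\le2H\sqrt d$. In case (ii) it follows from Corollary 6.3(3).

By (4), $M_s(w,\gamma,\tau)\ge\langle w,y_j\rangle\ge v-6jH\eta+\nu_0u$. Hence
$$\langle w,y_{j+1}\rangle\ge v-6jH\eta+\tfrac12\nu_0u-3\rho H=v-6(j+1)H\eta .$$
Since $\langle\ell,y_{j+1}\rangle\le n(y_{j+1})$, this proves (4) for $j+1$.

**Termination.** If $n(y_{j+1})\le t$, then $y_{j+1}$ has both required properties. Otherwise $n(y_{j+1})>2n(y_j)+\eta\Delta$. If this happened for every $j<J$, we would have $n(y_J)>(2^J-1)\eta\Delta\ge\Delta$, contradicting the reduction. ∎

### C.2 Proof of Proposition 6.5

We use the following published facts. In each, $W$ is the identity plus the Gram matrix of a predictable sequence of regressors $z_j$, and $W_j$ is its value before $z_j$ is added.

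- **(F1)** (Abbasi-Yadkori et al., 2011, Theorem 2.) Suppose the parameter has norm at most $\sqrt d$ and the noise is $\sigma$-sub-Gaussian. With probability at least $1-\delta'$, at all times, the ridge estimate has error at most $\sigma\sqrt{\log\det W+2\log(1/\delta')}+\sqrt d$ in $\|\cdot\|_W$.
- **(F2)** (Ibid., Lemma 11.) $\sum_j\min\{1,\|z_j\|^2_{W_j^{-1}}\}\le2\log\det W$.
- **(F3)** (Jin et al., 2020, Lemma D.4.) Let $\mathcal V$ be a fixed class of functions bounded by $H$, with a sup-norm $\varepsilon$-cover of size $N$. With probability at least $1-\delta'$, for all $k$ and $V\in\mathcal V$,
$$\Big\|\sum_{j\le k}\phi^j\big(V(s^j_{h+1})-\mathbb P_hV(s_h^j,a_h^j)\big)\Big\|^2_{W^{-1}}\le4H^2\Big(\frac d2\log(k+1)+\log\frac N{\delta'}\Big)+8k^2\varepsilon^2 .$$

For each $h$, we apply (F1) to rewards, (F1) to costs, and (F3) to the class below, each with $\delta'=\delta/(4H)$.

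**Safe sets.** Rounding changes the matrix by at most $1/(20K)$ in operator norm, and the vector by at most $1/(20K)$ in norm. Since $\Sigma\preceq5KI$,
$$\Sigma^{-1}\preceq A\preceq2\Sigma^{-1},\qquad\|\bar\gamma-\gamma_h\|_\Sigma\le\beta_2+1\le2\beta_2 .$$
Thus $|\langle\bar\gamma-\gamma_h,x\rangle|\le n(x)/2$. It follows that every action in $\mathcal A_h^k(s)$ is safe, and that $\mathcal A_h^k(s)$ contains every action with $c_h+n(x)\le\tau$.

Pure exploration is safe because $\epsilon\sqrt d\le\tau$. After it, $\Sigma\succeq m\epsilon^2I$ on its invariant subspace $E$. So for $x\in E$,
$$n(x)\le\frac{4\sqrt2\,\beta_2\|x\|}{\epsilon\sqrt m}\le\frac{\Delta\|x\|}{16J}.$$
Lemma 6.4 therefore applies under either hypothesis of the proposition.

**Covering number.** On the events (F1), $\|\bar\gamma\|\le3\beta_2$ and $\|w\|\le2\beta_2+HK$. Also $0\preceq A\preceq2I$, and $B=\beta_1^2\Lambda^{-1}$ satisfies $0\preceq B\preceq\beta_1^2I$. Let $\mathcal V$ consist of all value functions of the form in step 5 that obey these bounds and have $(\bar\gamma,A)$ on the grid.

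Fixing $(\bar\gamma,A)$ fixes both the feasible sets and the term $\nu\,n(x)$. Two functions with the same $(\bar\gamma,A)$ differ by at most $\|w-w'\|+\|B-B'\|^{1/2}$. Covering $(w,B)$ separately for each grid point gives a $(1/K)$-cover with
$$\log N=O\big(d^2\log(dHK\beta_1\beta_2)\big).$$
The norm in (F3) is then at most $D=O(dH\sqrt{L+\log C_0})$.

Let $\omega=\int V^k_{h+1}d\mu_h$, so that $\|\omega\|\le H\sqrt d$. Let $\hat\theta$ be the ridge estimate of $\theta_h$, and let $S$ be the sum in (F3) for $V^k_{h+1}$. Then
$$w-\theta_h-\omega=(\hat\theta-\theta_h)+\Lambda^{-1}(S-\omega).$$
For large $C_0$ we have $\beta_2+D+H\sqrt d\le\beta_1$. Consequently,
$$|\langle\phi,w\rangle-r_h-\mathbb P_hV^k_{h+1}|\le\beta_1\|\phi\|_{\Lambda^{-1}}.\tag{5}$$

**Optimism.** We show by backward induction that $V_h^k\ge V_h^*-6JH\eta(H-h+1)$. By (5) and the induction hypothesis,
$$Q_h^k\ge Q_h^*+\nu\,n(x)-6JH\eta(H-h).$$
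The function $Q_h^*$ takes values in $[0,H]$ and is linear in $\phi$, with a coefficient of norm at most $H\sqrt d$. Let $q$ be the projection of this coefficient onto $E$. Then
$$Q_h^*(s,a)=Q_h^*(s,a_s^0)+\langle q,x(s,a)\rangle,\qquad V_h^*(s)=Q_h^*(s,a_s^0)+M_s(q,\gamma_h,\tau).$$
Lemma 6.4 gives an action in $\mathcal A_h^k(s)$ with $Q_h^*+\nu\,n(x)\ge V_h^*(s)-6JH\eta$. Clipping preserves the resulting bound because $V_h^*\le H$.

**Summation.** By (5), $Q_h^k\ge0$. Along the trajectory we therefore have $V_h^k\le Q_h^k$, and so
$$V_h^k-V_h^{\pi^k}\le\mathbb P_h(V^k_{h+1}-V^{\pi^k}_{h+1})+2\beta_1\|\phi\|_{\Lambda^{-1}}+4\sqrt2\,\nu\beta_2\|x\|_{\Sigma^{-1}}.$$
Unroll this inequality and sum over $k>K'$. The martingale increments are bounded by $2H$, so by Azuma's inequality they contribute $O(H\sqrt{HKL})$ with probability at least $1-\delta/4$. By (F2), Cauchy–Schwarz and $\|x\|\le2$, each of the two norms sums to $O(\sqrt{dKL})$ for each $h$. Thus
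$$\mathrm{Regret}(K)\le K'H+6JH^2K\eta+O\big(H\sqrt{HKL}+(\beta_1+\nu\beta_2)H\sqrt{dKL}\big).$$
Substituting the parameters completes the proof. ∎

## D Proof of Theorem 5.1

**Proof of Lemma 6.1.** For any algorithm, the chain rule bounds the KL divergence between the histories under $I(u,\gamma)$ and $I(u,\gamma')$ by $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The event that all actions played are safe for $\gamma'$ has probability at least $3/4$ under $I(u,\gamma')$. Under $I(u,\gamma)$ it has probability at least $1/2>\delta$, and on it the regret is at least $GT$. ∎

**Linear lower bounds.** Suppose $(\gamma,\tau)$ is singular and $\gamma$ is interior to $\Gamma$. Take a unit witness $u$, and write its gap in Definition 3.1 as $2G$. For small $\zeta>0$, the vector $\gamma'=(1+\zeta)\gamma$ lies in $\Gamma$ and is close enough to $\gamma$ for Lemma 6.1. Actions safe for $\gamma'$ have $\langle\gamma,x\rangle<\tau$, so $\mathfrak R_K(\Gamma)\ge GT$. This is the first half of (c).

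If $\tau<\tau_c$, some singular pair $(\gamma,t)$ has $\tau\|\gamma\|/t<\sqrt d$. Applying the same argument to $(\tau\gamma/t,\tau)$ proves (a).

**The lower bound in (1).** Fix any $\gamma$ in the class and a unit vector $e\in E$. Let $\zeta=\sigma/(2\sqrt T)$. The histories under $I(\pm\zeta e,\gamma)$ are again within total variation distance $1/4$. The points $\pm\epsilon e$ are safe, so the two regrets of any action sequence sum to at least $T\zeta\epsilon$.

If $2R<T\zeta\epsilon$, the two events that the regret is at most $R$ are disjoint. They cannot both have probability at least $3/4$ under their respective instances. The minimax regret is therefore at least $\epsilon\sigma\sqrt T/4$.

**Upper bounds.** By Corollary 6.3(1) and Proposition 6.5 with $\eta=1/K$, it suffices to bound $\Delta(\gamma)$ from below.

For (b), let $\gamma\in\Gamma_0$ and let $(\gamma',t')$ be singular. Since $\tau_c<1$,
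$$t'\le\frac{\tau_c\|\gamma'\|}{\sqrt d}\le\tau_c+\frac{\|\gamma'-\gamma\|}{\sqrt d}.$$
Hence $\Delta(\gamma)\ge\tau-\tau_c$.

For the second half of (c), let $\gamma\in\Gamma$. Every $(\gamma',t')$ near $(\gamma,\tau)$ has $\tau\gamma'/t'\in\Gamma$, so it is not singular. The continuous function $\Delta(\cdot)$ is thus positive on $\Gamma$, and has a positive minimum on $\Gamma'$. ∎

## E Proof of Theorem 5.2

**Construction.** Let $Z$ be the union of the closed unit disc and the curve
$$z(y)=\big(1-\kappa(1-y)^p,\ y\big),\qquad0\le y\le1 .$$
For (a), take $\kappa=0$ and any $p>1$, so that the curve is a tangent segment. For (b), take $\kappa=1/p$.

The features are $\phi=(z/2,1/\sqrt2)$ for $z\in Z$, and the safe action is $z=0$. Writing $\gamma=\sqrt3\,g$ and $\tau_*=\sqrt3/2$, the admissible costs are $\tau_*\langle g,z\rangle$ with $\|g\|\le1$.

We have
$$z(y)-yz'(y)=\big(1-\kappa(1-y)^{p-1}(1-y+py),\ 0\big),$$
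and the first coordinate lies in $[0,\,1-\kappa(1-y)^{p-1}]$. So for $\|g\|\le1$, the function $f(y)=\langle g,z(y)\rangle-1$ satisfies
$$yf'(y)-f(y)\ge\kappa(1-y)^{p-1}.\tag{6}$$

**The critical threshold.** If $\|g\|=1$, any point of $Z$ with $\langle g,z\rangle>1$ is a curve point with $y>0$. By (6), $f'(y)>0$ there, so the point is a limit of strictly cheaper points. Hence $\tau_c\le\tau_*$.

When $\kappa=0$, the direction $g=(1,0)$ is singular at threshold $\tau_*$, with witness $(1,1)$. So $\tau_c=\tau_*$. When $\kappa=1/p$, the lower bound below has exponent greater than $1/2$ at $\tau=\tau_*$. Theorem 5.1(b) then forces $\tau_c=\tau_*$.

**Lower bounds.** Take $u=(1,1,0)/\sqrt2$. The best action is the tip $z(1)=(1,1)$. For $\xi\le1/2$, every action outside $U_\xi=\{z(y):y>1-\xi\}$ loses at least $\xi/6$ in reward.

Let $g_\alpha=(1-\alpha,2\alpha)$, which has norm at most $1$ for $0\le\alpha\le2/5$. Then
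$$\langle g_\alpha,z(y)\rangle\ge1+\alpha-2\alpha(1-y)-\kappa(1-y)^p,\tag{7}$$
with equality at the tip. The costs given by $g_\alpha$ and $g_{\alpha+\zeta}$ differ by at most $3\zeta$ on $Z$. So Lemma 6.1 applies whenever $\zeta\le\sigma/(6\sqrt T)$.

For (a), write $\tau=\tau_*(1+\alpha)$, so that $0<\alpha<1/6$. Put $\zeta=\min\{\alpha,\sigma/(6\sqrt T)\}$ and $\xi=\zeta/(4\alpha)$. The tip is safe for $g_\alpha$, while (7) makes all of $U_\xi$ unsafe for $g_{\alpha+\zeta}$. Thus $\mathfrak R_K\ge T\zeta/(24\alpha)$, which gives the stated bound.

For (b), put $\tau=\tau_*$, $\zeta=\sigma/(6\sqrt T)$ and $\xi=\min\{1/4,(\zeta/2)^{1/p}\}$. The tip is safe for $g_0$, while (7) makes $U_\xi$ unsafe for $g_\zeta$. Thus $\mathfrak R_K\ge T\xi/6=\Omega(K^{1-1/(2p)})$.

**Upper bound in (b).** Fix $\|g\|\le1$ and $0<\xi\le1/2$. We claim that every safe $z$ is within distance $3\xi$ of some $\tilde z\in Z$ with
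$$\langle g,\tilde z\rangle\le1-\tfrac23\kappa(\xi/2)^p .$$
For $z$ in the disc, take $\tilde z=(1-\xi)z$. For $z=z(y)$ with $y<2\xi$, take $\tilde z=z(0)$, using $\|z'\|\le\sqrt2$.

For $y\ge2\xi$, take $\tilde z=z(y_0)$ with $y_0=y-\xi$. Inequality (6) bounds the derivative of $f(y)/y$ from below. Since $f(y)\le0$,
$$f(y_0)\le-\kappa y_0\int_{y_0}^{y_0+\xi/2}\frac{(1-r)^{p-1}}{r^2}\,dr\le-\tfrac23\kappa(\xi/2)^p .$$
The last step uses $1-r\ge\xi/2$ and $r^2\le r\le3y_0/2$ on the range of integration. This proves the claim.

It follows that for some constant $C_p$,
$$M_s(w,\gamma,\tau)-M_s(w,\gamma,\tau-t)\le C_p\,t^{1/p}\|w\|/\sqrt3\qquad(0<t\le\tau).$$
For small $t$ this is the claim, and for the remaining $t$ it follows from $0\le M_s\le\|w\|$. Moreover,
$$t^{1/p}\le K^{-1/(2p)}+t\,K^{(1-1/p)/2}.$$
For large $K$, every $\gamma\in\Gamma_0$ is therefore $(\Delta,\eta)$-stable with $\eta=C_pK^{-1/(2p)}$ and $1/\Delta=C_pK^{(1-1/p)/2}$. These are admissible inputs to Algorithm 1, and Proposition 6.5 gives regret $\tilde O(K^{1-1/(2p)})$. ∎

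## F Proof of Theorem 5.3

Part (a) is Proposition 6.5 with $\eta=1/K$.

For normalized features, $\|x\|^2=-2\langle\phi(s,a_s^0),x\rangle$ on $X_s$. Hence $\|x\|^2$ and $f_z(x)=\|x-z\|^2-\|z\|^2$ are restrictions of linear functions.

Suppose that $c'$ is linear, that $z\in X_s$ has $c'(z)=t>0$, and that $X_s\cap\{c'<t\}$ avoids a neighborhood of $z$. Then $(c',t)$ is singular, with witness $-f_z$. It remains to find such $c'$ and $z$.

For (b), write a disconnected sublevel set $X_s\cap\{c\le t\}$ as a disjoint union of nonempty compact sets $P$ and $P'$, with $0\in P$. Let
$$\lambda=\max_{x\in P'}\frac{t-c(x)}{\|x\|^2}\ge0,$$
attained at $z$, and put $c'=c+\lambda\|x\|^2$. Then $c'(z)=t$, and $c'\ge t$ on $X_s\setminus P$. So $X_s\cap\{c'<t\}$ lies in $P$, which is at positive distance from $z$.

For (c), choose a linear function $\ell$ that vanishes on the first and second derivatives of $\psi$ at $0$ and has $\ell(z)=1+\|z\|^2$. With $c'=f_z+\ell$, Taylor's theorem gives
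$$c'(\psi(a))=1+\|\psi(a)-z\|^2+o(\|a\|^2).$$
Since $\psi$ is an immersion, $c'\ge1=c'(z)$ on a neighborhood of $z$ in $X_s$.

In both cases a singular pair exists, so $\tau_c>0$. Theorem 5.1(a) gives linear regret for all $\tau<\tau_c$. ∎
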